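# Optimal complexity under a locally Lipschitz gradient: forward-backward methods and the cost of the step-size search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the sum of a convex function and a differentiable convex function whose Lipschitz and strong convexity constants on the balls centered at a solution are arbitrary monotone functions of the radius. We determine the optimal number of gradient evaluations for deterministic methods, up to absolute constants in the count and in the initial distance, in both the convex and the locally strongly convex case. A method can benefit either from acceleration or from the small Lipschitz constant near the solution, but not from both at the same scale. The second benefit is obtained by a forward-backward algorithm that limits the length of its steps through a bisection on the step-size. We prove that the cost of this bisection is unavoidable: when the nonsmooth function is accessed through its values and proximity operator, the complexity can be larger by a factor of order exactly $\ln\ln\Lambda$, where $\Lambda$ is the Lipschitz constant far from the solution. We apply the results to the dual formulation of an ergodic mean field game.

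## 1 Introduction

We ask how much it costs to solve the following problem.

**Problem 1.** Let $\mathcal H$ be a real Hilbert space and let $M>0$. Let $L\colon\left]0,+\infty\right[\to\left]0,+\infty\right[$ be nondecreasing and let $\mu\colon\left]0,+\infty\right[\to\left[0,+\infty\right[$ be nonincreasing, with limits at zero satisfying $L(0)>0$ and $\mu(0)\le L(0)$. Let $\psi\colon\mathcal H\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous, and convex, and let $\varphi\colon\mathcal H\to\mathbb R$ be convex and differentiable. The task is to minimize $F=\psi+\varphi$, knowing that some minimizer $x^*$ satisfies $\|x^*\|\le M$ and that, for every $r>0$ and all $y,z$ in the closed ball $\overline B_r(x^*)$,
$$
\mu(r)\|y-z\|^2\le\langle y-z\mid\nabla\varphi(y)-\nabla\varphi(z)\rangle\le L(r)\|y-z\|^2. \tag{1}
$$

This setting comes from Briceño-Arias, Silva, and Yang [3], who were motivated by mean field games. They prove that forward-backward splitting (FBS) converges with a constant step-size determined by the Lipschitz constant on a ball containing the starting point. This avoids the linesearches of [2, 20], whose trials may each require a proximal step. Their linear rate gives accuracy $\varepsilon$ after about $(L(M)/\mu(M))\ln(M/\varepsilon)$ iterations, and in their first example this ratio grows at least exponentially with $M$. Two questions arise. What is the best performance that the functions $\mu$ and $L$ allow? Can it be reached without searching for the step-size?

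Several upper bounds are available. Accelerated methods [12, 17] and adaptive methods [11, 13] converge under local Lipschitz continuity, with worst-case bounds involving a constant valid on a region that contains the iterates. When $\psi=0$, normalized gradient steps need only the growth of $\varphi$ near $x^*$ (see [15, Section 3.2] and [8]). The constrained version of this bound in [16] contains a term of order $\|\nabla\varphi(x^*)\|M/\sqrt n$ after $n$ steps. The faster objective bounds in [16, 18] use constants valid on the whole feasible set.

Lower bounds are known for other classes. Acceleration is impossible for nonsmooth convex functions with a quadratic upper bound [7]. For $(L_0,L_1)$-smooth functions [22], the complexity is known up to a logarithmic factor, and the small constant $L_0$ can be combined with acceleration [19]. See also [6], where a small constant is assumed on a sublevel set. Under global Lipschitz continuity, adding a proximal term does not change the order of the complexity [1, 10].

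In this paper, we answer both questions. Set
$$
\bar\mu(r)=\frac1r\int_0^r\mu(s)\,\mathrm ds,\qquad
\kappa(r)=\min\left\{\sqrt{\frac{L(r)}{\bar\mu(r)}},\ \inf_{\delta>0}\left(\frac{r^2}{\delta^2}+\frac{L(\delta)}{\bar\mu(r)}\right)\right\}. \tag{2}
$$
When $L(0)\ge4\mu(0)>0$, we show that the optimal number of gradient evaluations is $\int_\varepsilon^M\kappa(r)\,\mathrm dr/r$, up to absolute factors in front of the integral and of $M$. No growth or regularity condition is imposed on $\mu$ or $L$. We obtain a similar characterization when $\mu=0$.

Our second contribution concerns proximal steps. We exhibit classes in which $\Theta(M^2)$ gradient evaluations are necessary and sufficient if $\psi$ is known, whereas $\Theta(M^2\ln\ln L(M))$ oracle calls are necessary and sufficient if $\psi$ is accessed through its values and proximity operator. Thus no method with a bounded number of calls to $\psi$ per gradient attains the optimal number of gradients. To our knowledge, both the characterizations and this separation are new.

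Section 2 fixes the notation and the oracle models, and Section 3 contains the algorithms. The gradient and proximal complexities are determined in Sections 4 and 5. Section 6 returns to the mean field game of [3].

## 2 Preliminaries

The letters $c$ and $C$ denote positive absolute constants, and $t_+=\max\{t,0\}$. In the context of Problem 1, set $F^*=F(x^*)$ and
$$
(\forall\gamma>0)\quad T_\gamma\colon x\mapsto\operatorname{prox}_{\gamma\psi}(x-\gamma\nabla\varphi(x)).
$$
We have $F-F^*=D_\varphi+D_\psi$, where
$$
D_\varphi(x)=\varphi(x)-\varphi(x^*)-\langle\nabla\varphi(x^*)\mid x-x^*\rangle,\qquad
D_\psi(x)=\psi(x)-\psi(x^*)+\langle\nabla\varphi(x^*)\mid x-x^*\rangle
$$
are convex and nonnegative. The function $\bar\mu$ is nonincreasing and $r\mapsto r\bar\mu(r)$ is nondecreasing. Along a ray issued from $x^*$, (1) shows that the derivative of $D_\varphi$ at distance $t$ lies between $\int_0^t\mu$ and $tL(t)$. Hence
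$$
(\forall x\in\overline B_r(x^*))\quad\frac{\bar\mu(r)}2\|x-x^*\|^2\le D_\varphi(x)\le\frac{L(r)}2\|x-x^*\|^2. \tag{3}
$$
If $\mu(0)>0$, then the solution is unique, $\kappa$ is nondecreasing, and $\kappa\ge1$.

The next result is stated in [3] for open balls and extends to closed balls by continuity.

**Proposition 2** ([3, Section 3]). *Let $r>0$ and $\gamma\in\left]0,2/L(r)\right[$. Then $T_\gamma x^*=x^*$ and $T_\gamma$ is nonexpansive on $\overline B_r(x^*)$.*

A *method* is a deterministic procedure that knows $(\mu,L,M)$, makes queries depending arbitrarily on the previous answers, and returns a point $\hat x$. We use two models.

- In the *gradient model*, $\psi$ is known, and a query $z$ returns $\varphi(z)$ and $\nabla\varphi(z)$.
- In the *splitting model*, $\psi$ is unknown, and a query $(z,\gamma)$ returns $\varphi(z)$, $\nabla\varphi(z)$, $\psi(z)$, and $\operatorname{prox}_{\gamma\psi}z$.

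We denote by $N_\nabla(M,\varepsilon)$ and $N_{\rm prox}(M,\varepsilon)$ the least numbers of queries with which, in these two models, some method guarantees $\|\hat x-x^*\|\le\varepsilon$ on all instances. We denote by $E_n(M)$ the infimum, over methods making $n$ queries in the gradient model, of the worst-case value of $F(\hat x)-F^*$. As is usual for dimension-free complexity, $\mathcal H$ is infinite-dimensional in these definitions.

Let $\mathcal E$ be a Euclidean space or $\ell^2(\mathbb N)$, with coordinates indexed from $0$. A differentiable function $f\colon\mathcal E\to\mathbb R$ is a *chain* if, for every $i$ and $y$,
$$
\big[(\forall j\ge i)\ \ y_j=0\big]\quad\Rightarrow\quad\big[(\forall j>i)\ \ \partial_jf(y)=0\big].
$$
The following resisting oracle argument is classical [4, 14].

**Lemma 3.** *Let $f$ be a chain satisfying (1) around its minimizer $y^*$, with $\|y^*\|\le M$, and let $\lambda\in[\mu(0),L(0)]$. For every method making $n$ queries in the gradient model, there is a linear isometry $R\colon\mathcal E\to\mathcal H$ with the following property. The functions*
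$$
\psi=0,\qquad\varphi(x)=f(R^*x)+\tfrac\lambda2\|x-RR^*x\|^2
$$
*form an instance of Problem 1 with $x^*=Ry^*$, on which $(R^*\hat x)_j=0$ for all $j\ge n$.*

*Proof.* Condition (1) holds for every $R$ because $\|R^*x-y^*\|\le\|x-Ry^*\|$. Denote the queries by $z_0,\dots,z_{n-1}$ and the output by $z_n$. Choose the image $u_i$ of the $i$th basis vector to be a unit vector orthogonal to $u_0,\dots,u_{i-1}$ and to $z_0,\dots,z_{\min\{i,n\}}$. Then $(R^*z_i)_j=0$ for $j\ge i$. Since $f$ is a chain, the answer at $z_i$ depends only on $u_0,\dots,u_i$, so the recursion is well defined. ∎

For functions with Lipschitz gradient on a Euclidean space, Hessian inequalities are understood almost everywhere. On a ball, they imply the corresponding inequalities in (1).

## 3 Forward-backward algorithm with clipped steps

We begin with an estimate valid for every step-size. Its error term involves $\varphi$ only at a point whose distance to $x^*$ equals the length of the step. The idea of testing convexity at such a point comes from the analysis of normalized steps [15]. A related distance estimate for $\psi$ an indicator function is [18, Theorem 3.1].

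**Proposition 4.** *In the context of Problem 1, let $x\in\mathcal H$. Then the following hold:*

(i) *For every $\gamma>0$, the point $y=T_\gamma x$ satisfies*
$$
\|y-x^*\|^2\le\|x-x^*\|^2-\|x-y\|^2-2\gamma\big(D_\varphi(x)+D_\psi(y)-D_\varphi(x^*+x-y)\big).
$$

(ii) *The function $s\colon\gamma\mapsto\|x-T_\gamma x\|$ is nondecreasing and $s(2\gamma)\le2s(\gamma)$.*

*Proof.* (i): We have $(x-y)/\gamma-\nabla D_\varphi(x)\in\partial D_\psi(y)$ and $D_\psi(x^*)=0$. Therefore
$$
2\gamma\big(D_\psi(y)-\langle\nabla D_\varphi(x)\mid x^*-y\rangle\big)\le2\langle x-y\mid y-x^*\rangle=\|x-x^*\|^2-\|y-x^*\|^2-\|x-y\|^2.
$$
By convexity, $\langle\nabla D_\varphi(x)\mid x^*-y\rangle\le D_\varphi(x^*+x-y)-D_\varphi(x)$, and the claim follows.

(ii): Set $p=x-T_\gamma x$ and $p'=x-T_{\gamma'}x$. The monotonicity of $\partial\psi$ gives $\langle p/\gamma-p'/\gamma'\mid p-p'\rangle\le0$. By the Cauchy–Schwarz inequality,
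$$
\big(s(\gamma)-s(\gamma')\big)\big(s(\gamma)/\gamma-s(\gamma')/\gamma'\big)\le0.
$$
For $\gamma<\gamma'$, this forces $s(\gamma)\le s(\gamma')$ and $s(\gamma)/\gamma\ge s(\gamma')/\gamma'$. ∎

The next routine is a proximal counterpart of gradient clipping [22].

**Algorithm 5.** Let $r,\delta>0$ and $x_0\in\overline B_r(x^*)$. Set $\bar\gamma=1/(2L(\delta))$ and let $J$ be the least nonnegative integer such that $2^JL(\delta)\ge L(2r)$. For every $n\in\mathbb N$, set
$$
j_n=\min\Big(\{J\}\cup\big\{j\in\mathbb N\ \big|\ \|x_n-T_{2^{-j}\bar\gamma}\,x_n\|\le\delta\big\}\Big),\qquad\gamma_n=2^{-j_n}\bar\gamma,\qquad x_{n+1}=T_{\gamma_n}x_n.
$$
Iteration $n$ is *clipped* if $j_n\ge1$.

By Proposition 4(ii), $j_n$ can be found by bisection on the exponent, a device used for another purpose in [5]. One iteration therefore costs one gradient and at most $1+\lceil\log_2(J+1)\rceil$ proximal steps.

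**Theorem 6.** *Algorithm 5 has the following properties:*

(i) *At most $8r^2/\delta^2$ iterations are clipped.*

(ii) *If $n\ge2+32r^2/\delta^2$, then $\min_{1\le k<n}F(x_k)-F^*\le2L(\delta)r^2/n$.*

(iii) *For every $n\in\mathbb N$, $\ \|x_n-x^*\|^2\le r^2\big(1-\bar\mu(r)/(2L(\delta))\big)^{n-8r^2/\delta^2}$.*

*Proof.* Set $d_n=\|x_n-x^*\|$ and $s_n=\|x_{n+1}-x_n\|$, and suppose that $d_n\le r$. If $s_n\le\delta$, we use $\gamma_n\le1/(2L(\delta))$. Otherwise $j_n=J$, so $\gamma_n\le1/(2L(2r))$ and Proposition 2 gives $s_n\le2r$. In both cases, (3) yields $2\gamma_nD_\varphi(x^*+x_n-x_{n+1})\le s_n^2/2$. Hence, by Proposition 4(i),
$$
d_{n+1}^2\le d_n^2-\tfrac12s_n^2-2\gamma_n\big(D_\varphi(x_n)+D_\psi(x_{n+1})\big). \tag{4}
$$
By induction, $d_n\le r$ and (4) hold for every $n$.

(i): If iteration $n$ is clipped, the step-size $2\gamma_n$ gives a step longer than $\delta$. Thus $s_n>\delta/2$ by Proposition 4(ii), and it suffices to sum (4).

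(ii): At least $n-1-16r^2/\delta^2\ge n/2$ indices $k\in\{1,\dots,n-1\}$ are such that neither $k-1$ nor $k$ is clipped. Summing (4) shows that the sum of $2\bar\gamma(F(x_k)-F^*)$ over these indices is at most $r^2$.

(iii): By (3) and (4), $d_{k+1}^2\le(1-\bar\gamma\bar\mu(r))d_k^2$ whenever $k$ is not clipped, and $d_{k+1}\le d_k$ otherwise. ∎

We also need the accelerated method of [1]. The proof below is the standard one, together with the observation that the iterates stay in a ball (compare [12, 17]).

**Proposition 7.** *Let $x_0=z_0\in\overline B_r(x^*)$, $\gamma=1/L(r)$, and $t_n=(n+2)/2$. For every $n\in\mathbb N$, set*
$$
y_n=(1-1/t_n)x_n+z_n/t_n,\qquad x_{n+1}=T_\gamma y_n,\qquad z_{n+1}=x_n+t_n(x_{n+1}-x_n).
$$
*Then, for $n\ge1$, $x_n\in\overline B_r(x^*)$ and $F(x_n)-F^*\le2L(r)r^2/(n+1)^2$.*

*Proof.* Suppose that $x_k$ and $z_k$ lie in the ball for $k\le n$. Then so does $y_n$ and, by Proposition 2, so does $x_{n+1}$. The descent inequality on $[y_n,x_{n+1}]$ and convexity give
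$$
(\forall w\in\mathcal H)\quad2\gamma\big(F(x_{n+1})-F(w)\big)\le\|w-y_n\|^2-\|w-x_{n+1}\|^2.
$$
Take $w=(1-1/t_n)x_n+x^*/t_n$ and write $e_n=F(x_n)-F^*$. We obtain
$$
2\gamma t_n^2e_{n+1}+\|z_{n+1}-x^*\|^2\le2\gamma t_n(t_n-1)e_n+\|z_n-x^*\|^2,
$$
where the term in $e_0$ is absent. Since $t_n(t_n-1)\le t_{n-1}^2$, the left-hand side is at most $r^2$. This closes the induction and proves the bound. ∎

**Remark 1.** If $x_0\in\operatorname{dom}\psi$, then $T_\gamma x_n\to x_n$ as $\gamma\downarrow0$, and Theorem 6 remains true with $J=+\infty$. The algorithm then needs the Lipschitz constant on one ball around $x^*$, however small, and no estimate of $\|x_0-x^*\|$.

## 4 Optimal number of gradient evaluations

We first construct a function that is hard to minimize at one scale. It joins two smoothings of a maximum of affine functions, of the type used in [9]. The sharper one is seen by the method, while the milder one takes over near the minimizer. Throughout this section, $\rho=1/72$ and $b=10^5$.

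**Proposition 8.** *There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge1$, let $\beta\in[0,b]$, and let $m\colon\left[0,+\infty\right[\to\left[0,+\infty\right[$ be nonincreasing with $\int_0^1m\le1$. Then there is a convex function $H$ of $y=(y_0,\dots,y_n)\in\mathbb R^{n+1}$, with Lipschitz gradient, such that:*

(i) *$H$ has a minimizer $y^*$ with $y_0^*=3$, $y_n^*=1/9$, and $\|y^*\|\le5$.*

(ii) *With $d=\|y-y^*\|$,*
$$
m(d)\operatorname{Id}\preceq\nabla^2H(y)\preceq\big(m(0)+C_0\,\omega(d)\big)\operatorname{Id},\qquad
\omega(d)=\begin{cases}0,&d\le\rho/\sqrt n;\\ n,&\rho/\sqrt n<d\le\rho;\\ n^2,&d>\rho.\end{cases}
$$

(iii) *If $i<n$ and $y_j=0$ for all $j\ge i$, then $\partial_jH(y)=0$ for $i<j<n$, $\partial_nH(y)=\beta$, and $H(y)\ge H(y^*)+1$. Moreover, $\partial_0H(0)=-b$.*

*Proof.* For $a\in\mathbb R^n$ and $\eta>0$, set $p(a)=\max\{0,a_0,\dots,a_{n-1}\}$ and
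$$
S_\eta(a)=\max\Big\{\langle\pi\mid a\rangle-\tfrac\eta2\|\pi\|^2\ \Big|\ \pi\in\left[0,+\infty\right[^n,\ \textstyle\sum_i\pi_i\le1\Big\}.
$$
The function $S_\eta$ is convex and nonnegative, and $p-\eta/2\le S_\eta\le p$. Its gradient is the maximizing $\pi$ and is $1/\eta$-Lipschitz.

Set $w_0=1$ and $w_i=\sqrt n$ for $1\le i<n$. For $0\le i<n$, define
$$
a_i(y)=2-i/n-w_iy_i,\qquad y_i^*=3/w_i,
$$
and set $y_n^*=1/9$, so that $\|y^*\|\le4.25$.

Let $q=m(\rho)$, which is at most $72$. Let $Q(y)=\Psi(\|y-y^*\|)$, where $\Psi(0)=\Psi'(0)=0$ and $\Psi''=(m-q)_+$. Then $Q$ is convex, nonnegative, and $1$-Lipschitz. Its Hessian has the eigenvalues $\Psi''(d)$ and $\Psi'(d)/d$, which lie in $[(m(d)-q)_+,\,m(0)-q]$.

With $\mathbf 1=(1,\dots,1)$, define the convex functions
$$
\begin{aligned}
U(y)&=b\,S_{1/(8n)}(a(y))-b/2+361\sqrt{1+\|y\|^2}+\beta y_n,\\
V(y)&=b\,S_{1/8}\big(a(y)+(9y_n-1)\mathbf 1\big)-q\langle y\mid y^*\rangle+Q(y).
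\end{aligned}
$$
Let $\zeta(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Set
$$
H=\tfrac q2\|\cdot\|^2+V+\zeta(U-V).
$$
The map $(u,v)\mapsto v+\zeta(u-v)$ is convex and nondecreasing in each variable, so $H$ is $q$-strongly convex. We identify $H$ on two regions, writing $p=p(a(y))$.

- Suppose that $y_{n-1}=y_n=0$. Then $p>1$, so $V(y)\le b(p-1)+361\|y\|+5$, while $U(y)\ge b(p-9/16)+361\|y\|$. Hence $U-V>1$, and $H=\frac q2\|\cdot\|^2+U$ near $y$.
- Suppose that $d\le\rho$. Then $\|y\|\le5$, $|9y_n-1|\le1/8$, and $y_n\le1/8$. Thus $V(y)\ge b(p-3/16)-1800$ and $U(y)\le b(p-3/8)+2166$. Hence $U-V<-1$, and $H=\frac q2\|\cdot\|^2+V$ near $y$.

(i) and (ii): If $d\le\rho/\sqrt n$, every entry of $a(y)+(9y_n-1)\mathbf 1$ is at most $-1+\rho+1/8<0$. On this ball we therefore have
$$
H(y)=\tfrac q2\|y\|^2-q\langle y\mid y^*\rangle+Q(y).
$$
This gives $\nabla H(y^*)=0$, $H(y^*)\le0$, and the first upper bound in (ii).

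The lower bound in (ii) follows from the second region when $d\le\rho$, and from $q\ge m(d)$ when $d>\rho$.

The affine maps inside $S_{1/(8n)}$ and $S_{1/8}$ have linear parts of norm at most $10\sqrt n$. Consequently,
$$
\nabla^2V\preceq(m(0)-q+Cn)\operatorname{Id},\qquad\nabla^2U\preceq Cn^2\operatorname{Id},\qquad\|\nabla U\|+\|\nabla V\|\le C\sqrt n.
$$
The first inequality gives the upper bound for $d\le\rho$. The remaining one follows from
$$
\nabla^2H=q\operatorname{Id}+\zeta'\nabla^2U+(1-\zeta')\nabla^2V+\zeta''\,(\nabla U-\nabla V)\otimes(\nabla U-\nabla V),
$$
where $0\le\zeta'\le1$ and $0\le\zeta''\le1/2$.

(iii): Here $y$ belongs to the first region. Thus $H(y)\ge U(y)\ge7b/16\ge H(y^*)+1$ and, denoting by $(e_j)$ the canonical basis,
$$
\nabla H(y)=\Big(q+\frac{361}{\sqrt{1+\|y\|^2}}\Big)y-b\sum_{j<n}\pi_jw_je_j+\beta e_n,\qquad\pi=\nabla S_{1/(8n)}(a(y)).
$$
For $i<j<n$ we have $a_i(y)-a_j(y)\ge1/n>1/(8n)$. Hence $\pi_j=0$, since otherwise moving mass from $j$ to $i$ would increase the maximand. At $y=0$, only $\pi_0$ can be nonzero, and $\pi_0=1$ because $a_0(0)=2$. ∎

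We can now prove our first main result.

**Theorem 9.** *Suppose that $L(0)\ge4\mu(0)>0$ and let $0<\varepsilon<M/432$. Then*
$$
c\int_\varepsilon^{M/432}\kappa(r)\,\frac{\mathrm dr}r\ \le\ N_\nabla(M,\varepsilon)\ \le\ 15\int_\varepsilon^{2M}\kappa(r)\,\frac{\mathrm dr}r.
$$

*Proof.* *Upper bound.* Start from a point of $\overline B_r(x^*)$. By Proposition 7 and (3), $\lceil4\sqrt{L(r)/\bar\mu(r)}\rceil$ iterations suffice to reach $\overline B_{r/2}(x^*)$. By Theorem 6(iii), so do $\lceil8r^2/\delta^2+3L(\delta)/\bar\mu(r)\rceil$ iterations of Algorithm 5. The better choice costs at most $10\kappa(r)$ gradients.

Start from $0$ and apply this successively to the radii $r=2^{-k}M>\varepsilon$. Since $\kappa(r)\ln2\le\int_r^{2r}\kappa(s)\,\mathrm ds/s$, the bound follows.

*Lower bound.* Set
$$
r_k=27^{-k}M/6,\qquad n_k=\lfloor\kappa(\rho r_k)/(8C_0)\rfloor,\qquad I=\{k\in\mathbb N\mid r_k>9\varepsilon\}.
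$$
We claim that
$$
N_\nabla(M,\varepsilon)\ge\sum_{k\in I}n_k. \tag{5}
$$
We may assume that the sum is positive. The indices $k\in I$ with $n_k\ge1$ then form an interval $\{0,\dots,\bar k\}$. For these indices, use both terms of (2) at $r=\rho r_k$, the second with $\delta=\rho r_k/\sqrt{n_k}$. Since $\bar\mu(r_k)\le\bar\mu(\rho r_k)$, we obtain
$$
4C_0\bar\mu(r_k)n_k^2\le L(\rho r_k),\qquad4C_0\bar\mu(r_k)n_k\le L\big(\rho r_k/\sqrt{n_k}\big). \tag{6}
$$

The numbers $\phi_k=r_k\bar\mu(r_k)$ are nonincreasing. Let $H_k$ be given by Proposition 8 with
$$
n=n_k,\qquad m(t)=\mu(r_kt)/\bar\mu(r_k),\qquad\beta=b\,\phi_{k+1}/\phi_k,
$$
except that $\beta=0$ for $k=\bar k$. Set $i_k=\sum_{j<k}n_j$ and $D=i_{\bar k+1}$, and define on $\mathbb R^{D+1}$
$$
f(y)=\sum_{k=0}^{\bar k}\bar\mu(r_k)\,r_k^2\,H_k\big((y_{i_k},\dots,y_{i_{k+1}})/r_k\big).
$$
Consecutive terms share one coordinate, on which their minimizers agree because $r_k/9=3r_{k+1}$. Hence one point $y^*$ minimizes all the terms. It satisfies $\|y^*\|^2\le25\sum_kr_k^2\le M^2$ and $y_D^*=r_{\bar k}/9>\varepsilon$.

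On $\overline B_r(y^*)$, Proposition 8(ii) and (6) show that the Hessian of each term, in its own variables, lies between $\mu(r)$ and $\mu(0)+L(r)/4\le L(r)/2$. Every coordinate occurs in one or two terms, so $f$ satisfies (1).

Next, suppose that $y_j=0$ for all $j\ge i$, and let $j>i$. If $j=i_{k+1}$ is a shared coordinate, Proposition 8(iii) gives $\partial_jf(y)=b\phi_{k+1}-b\phi_{k+1}=0$. Otherwise it gives $\partial_jf(y)=0$ directly. Thus $f$ is a chain. By Lemma 3, every method making at most $D$ queries has error at least $y_D^*>\varepsilon$ on some instance. This proves (5).

To account for the rounding in $n_k$, we use the classical quadratic chain [15, Section 2.1]. Let $A$ be the tridiagonal operator on $\ell^2(\mathbb N)$ with diagonal entries $5/2$ and off-diagonal entries $-3/4$, whose spectrum lies in $[1,4]$. Let $y_j^*=\sqrt8\,M3^{-j-1}$. Then $\|y^*\|=M$ and $(Ay^*)_j=0$ for $j\ge1$. Hence $y\mapsto\mu(0)\langle y-y^*\mid A(y-y^*)\rangle/2$ is a chain satisfying (1). Lemma 3 gives an error of at least $3^{-n}M$ after $n$ queries, so
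$$
N_\nabla(M,\varepsilon)\ge\log_3(M/\varepsilon)\ge\operatorname{card}I.
$$
Adding this to (5) and using the monotonicity of $\kappa$, we conclude that
$$
2N_\nabla(M,\varepsilon)\ge\frac1{8C_0}\sum_{k\in I}\kappa(\rho r_k)\ge\frac1{8C_0\ln27}\int_\varepsilon^{M/432}\kappa(r)\,\frac{\mathrm dr}r.\qquad∎
$$

Without strong convexity, a single scale suffices.

**Theorem 10.** *Suppose that $\mu=0$ and set*
$$
\mathcal R_n(r)=\min\left\{\frac{L(r)\,r^2}{n^2},\ \frac{L(r/\sqrt n)\,r^2}n\right\}.
$$
*Then $\mathcal R_n(cM)\le E_n(M)\le\mathcal R_n(8M)$ for every $n\ge4$. The lower bound already holds for instances with $\psi=0$ and a unique solution.*

*Proof.* The upper bound follows from Proposition 7 and from Theorem 6(ii) with $r=M$ and $\delta=8M/\sqrt n$.

For the lower bound, set $r_0=M/6$, $r=\rho r_0$, and $\sigma=\mathcal R_{n+1}(r)/(2C_0r^2)$. Apply Proposition 8 with $n+1$ in place of $n$, with $\beta=0$, and with a constant $m\in\left]0,1\right]$ such that $\sigma m\le L(0)/2$. Then $f=\sigma r_0^2H(\cdot/r_0)$ is a strongly convex chain satisfying (1).

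By Lemma 3 with $\lambda=\sigma m$, the last two coordinates of $R^*\hat x$ vanish after $n$ queries. Proposition 8(iii) gives
$$
E_n(M)\ge\sigma r_0^2\ge\mathcal R_{n+1}(r)/(2C_0).
$$
It remains to note that $\mathcal R_{n+1}(r)\ge\mathcal R_n(r/2)$ and that $\mathcal R_n(tr)\le t^2\mathcal R_n(r)$ for $t\in\left]0,1\right]$. ∎

**Remark 2.**

(i) For constant $\mu$ and $L$, we recover the classical orders $\sqrt{L/\mu}\,\ln(M/\varepsilon)$ and $LM^2/n^2$. In general, strong convexity enters only through the average $\bar\mu(r)$, which decays no faster than $1/r$.

(ii) Suppose that $\mu=0$, that $L=L_0$ on $\left]0,1\right]$, and that $L=\Lambda$ elsewhere. For large $M$ and $n\ge64M^2$, $E_n(M)$ is of order $\min\{\Lambda M^2/n^2,\,L_0M^2/n\}$. Hence the rate $L_0M^2/n^2$ cannot be reached after an initial phase of length independent of $\Lambda$. This differs from the $(L_0,L_1)$-smooth case [19].

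## 5 Optimal number of proximal evaluations

In the splitting model, the bisection in Algorithm 5 multiplies the upper bound of Theorem 9 by at most $C\ln\ln(16L(2M)/L(0))$. We show that this factor cannot be removed.

The first step is to hide a direction $u$ inside $\psi$. The construction maintains an interval of scales about which the method knows nothing, and each query divides its logarithmic length by only four. Resisting proximal oracles were used for finite sums in [21].

**Proposition 11.** *Let $\tau\ge1$ be an integer, let $\mathcal G$ be a Euclidean space of dimension $2\tau+3$, and let $p\in\mathcal G$ satisfy $\|p\|=100$. Let $0<G'<G$ satisfy*
$$
\ln(G/G')\ge4^\tau\ln(10^7\tau). \tag{7}
$$
*One can answer $\tau$ queries $(z_i,\gamma_i)\in\mathcal G\times\left]0,+\infty\right[$, each before seeing the next, and then produce a convex function $\psi\colon\mathcal G\to\left[0,+\infty\right[$ with $\psi(0)=0$, a point $\bar x$, a unit vector $u$, and a number $\ell\in[10^4G',G/320]$ such that:*

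(i) *The $i$th answer is $\big(\psi(z_i),\operatorname{prox}_{\gamma_i\psi}z_i\big)$.*

(ii) *$\ell u\in\partial\psi(\bar x)$, $\ \|\bar x\|\le100$, $\ \|p-\bar x\|\le5$, and $\langle u\mid p-\bar x\rangle=4$.*

(iii) *$\langle u\mid p-z_i\rangle\le\|p-z_i\|/9$ for every $i$.*

*Proof.* We create *terms* $(e_j,a_j,g_j)$ one at a time. The vectors $e_j$ are orthonormal, $a_j$ and $g_j$ are positive, and $g_j/a_j$ is called the *ratio* of the term. At the end we set $\psi=\sum_jg_j\langle e_j\mid\cdot\rangle_+$, so that
$$
z-\operatorname{prox}_{\gamma\psi}z=\sum_j\min\{\langle e_j\mid z\rangle_+,\gamma g_j\}\,e_j. \tag{8}
$$
The terms not yet created are represented by two vectors
$$
g=\ell u,\qquad a=\vartheta u+\sigma v,
$$
where $u,v$ are orthonormal and orthogonal to the existing $e_j$, and $p=a+\sum_ja_je_j$. We also maintain an interval $I=[t_-,t_+]$ that will contain all future ratios.

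Set $\theta=1/(4\sqrt\tau)$. Initially there are no terms, $a=p$, $I=[G',G]$, and
$$
\vartheta=\theta,\qquad\ell=\theta t_+/2. \tag{9}
$$

*Cuts.* Given positive numbers $\ell'<\ell$ and $\vartheta'\le5$ with $\vartheta'\ell'<\vartheta\ell$, set
$$
g_*=\sqrt{\ell^2-\ell'^2},\qquad a_*=\frac{\vartheta\ell-\vartheta'\ell'}{g_*},\qquad\sigma'=\sqrt{\|a\|^2-a_*^2-\vartheta'^2}.
$$
Choose a unit vector $w$ orthogonal to $u$, $v$, the existing $e_j$, and all query points received so far. The vectors $(g_*,\ell',0)$ and $(a_*,\vartheta',\sigma')$ have the same Gram matrix as $g$ and $a$. Hence $\operatorname{span}\{u,v,w\}$ has an orthonormal basis $(e,u',v')$ such that
$$
g=g_*e+g',\qquad a=a_*e+a',\qquad\text{where}\quad g'=\ell'u',\quad a'=\vartheta'u'+\sigma'v'.
$$
The *cut* creates the term $(e,a_*,g_*)$ and replaces $(a,g)$ by $(a',g')$.

We will make $\tau+1$ cuts, so the dimension of $\mathcal G$ allows every choice of $w$. Each cut will have $a_*\le\theta$. The sum of the numbers $a_*^2$ is then at most $1/8$, and $\sigma,\sigma'\in[99,100]$ throughout.

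Let $z\perp w$ have projection $\alpha a+\beta g$ onto $\operatorname{span}\{a,g\}$. This is also its projection onto $\operatorname{span}\{u,v,w\}$. Therefore
$$
\langle e\mid z\rangle=\alpha a_*+\beta g_*,\quad\text{and the projection of $z$ onto $\operatorname{span}\{a',g'\}$ is }\alpha a'+\beta g'. \tag{10}
$$

*Answering a query $(z,\gamma)$.* Let $\alpha a+\beta g$ be the projection of $z$ onto $\operatorname{span}\{a,g\}$. Divide $I$ into four intervals of equal logarithmic length. Each of the functions
$$
t\mapsto\alpha+\beta t\qquad\text{and}\qquad t\mapsto\alpha+(\beta-\gamma)t
$$
changes sign at most once. Hence both have constant sign, zeros being allowed, on one of the three lower intervals, say $I'=[t_-',t_+']$.

Make a cut with $\vartheta'=\theta$ and $\ell'=\theta t_+'/2$. The new term satisfies
$$
a_*=\theta\sqrt{\frac{\ell-\ell'}{\ell+\ell'}}\le\theta,\qquad\frac{g_*}{a_*}=\frac{t_++t_+'}2\in I.
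$$
Replace $I$ by $I'$, which preserves (9).

The terms created after this cut will have ratios in $I'$ and will satisfy $\sum a_je_j=a'$ and $\sum g_je_j=g'$. By (10) and induction, they will also satisfy $\langle e_j\mid z\rangle=\alpha a_j+\beta g_j$. Thus the signs of $\langle e_j\mid z\rangle$ and of $\langle e_j\mid z\rangle-\gamma g_j$ are the same for all these terms, and are already known. According to these signs, their total contribution to (8) is $0$, $\alpha a'+\beta g'$, or $\gamma g'$. Their contribution to $\psi(z)$ is $0$ or $\langle g'\mid z\rangle$. We can therefore give the answer now.

*Closing the construction.* After $\tau$ queries, (7) gives $t_+/t_-\ge10^7\tau$. Make a last cut with
$$
\vartheta'=5,\qquad\ell'=\frac{\theta\ell}{10}=\frac{t_+}{320\tau}\in[10^4t_-,\,G/320].
$$
Its term has $a_*=\theta\ell/(2g_*)\le\theta$ and ratio $t_+(1-\theta^2/100)\in I$.

Set $\bar x=u'+\sigma'v'$. Create two final terms by expanding $a'$ and $g'$ in the orthonormal basis
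$$
\bar x/\|\bar x\|,\qquad(\sigma'u'-v')/\|\bar x\|
$$
of their plane. Their coefficients are positive, and their ratios are $\ell'/(5+\sigma'^2)$ and $\ell'/4$. Both lie in $[\ell'/10^4,\ell'/4]\subset I$. All the properties of future terms used above therefore hold, which proves (i).

We return $u'$ and $\ell'$ as $u$ and $\ell$. The point $\bar x$ is a positive multiple of one of the two final vectors and is orthogonal to every other $e_j$. Hence $\partial\psi(\bar x)$ contains the sum of $g_je_j$ over the two final terms, which is $\ell'u'$. Moreover, $\|\bar x\|\le\|a'\|\le100$ and $p-\bar x=4u'+\sum a_je_j$, where the sum runs over the $\tau+1$ cuts. This proves (ii).

Finally, $y=p-z_i$ is orthogonal to the vector $w$ of the last cut. Write its projection onto the plane preceding that cut as $\alpha a+\beta g=(\alpha\theta+\beta\ell)u+\alpha\sigma v$. Then $|\alpha|\le\|y\|/99$ and $|\beta|\ell\le2\|y\|$. Since $\ell'\le\ell/40$, (10) yields
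$$
\langle u'\mid y\rangle=5\alpha+\beta\ell'\le\Big(\frac5{99}+\frac1{20}\Big)\|y\|\le\frac{\|y\|}9.\qquad∎
$$

Our second main result follows by forcing the method to solve about $M^2$ such problems in succession.

**Theorem 12.** *Let $M\ge10^3$ and $\ln\Lambda\ge M^4$. Suppose that $\mu=1$, that $L=4$ on $\left]0,1\right]$, and that $L=\Lambda$ on $\left]1,+\infty\right[$. Then the following hold:*

(i) $cM^2\le N_\nabla(M,1)\le CM^2$.

(ii) $cM^2\ln\ln\Lambda\le N_{\rm prox}(M,1)\le CM^2\ln\ln\Lambda$.

*Algorithm 5 with $x_0=0$, $r=M$, and $\delta=1$ attains both upper bounds.*

*Proof.* By Theorem 6(iii), the algorithm needs at most $CM^2$ iterations, each with one gradient and at most $C\ln\ln\Lambda$ proximal steps. Since $\kappa(r)=r^2+4$ for $1<r\le2M$, the lower bound in (i) follows from Theorem 9.

For the lower bound in (ii), set
$$
n=\lfloor M^2/10^4\rfloor,\qquad\tau=\lfloor\tfrac14\log_4\ln\Lambda\rfloor,\qquad G_k=\Lambda^{1-k/(n+2)}\quad(1\le k\le n+1).
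$$
With $X=(\ln\Lambda)^{1/4}\ge M$, we have $\ln(G_k/G_{k+1})\ge X^2$, $4^\tau\le X$, and $\ln(10^7\tau)\le X$. Thus (7) holds for $(G,G')=(G_k,G_{k+1})$.

Consider a method making $n\tau-1$ queries, and regard its output as one more query. Divide the queries into $n$ stages of length $\tau$.

*The instance.* At the start of stage $k$, choose a subspace $\mathcal G_k$ of dimension $2\tau+3$, orthogonal to the previous subspaces and query points. Let $\Pi_k$ be the projector onto $\mathcal G_k$, and choose $p_k\in\mathcal G_k$ with $\|p_k\|=100$. During the stage, apply Proposition 11 with $(G,G')=(G_k,G_{k+1})$ to the projected queries $(\Pi_kz,\gamma)$. At the end of the stage it produces $\psi_k,\bar x_k,u_k,\ell_k$. Define
$$
\begin{aligned}
W_k(x)&=G_k\big(\|\Pi_kx-p_k\|-7\big)_+,\\
A_k(x)&=\ell_k\big(\langle u_k\mid p_k-x\rangle-2\big)+\langle\bar x_k\mid p_k-x\rangle,\\
P_k&=\max\{W_k,\ A_k+P_{k+1}\},\qquad P_{n+1}=0,
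\end{aligned}
$$
and
$$
\psi=\sum_{k=1}^n\psi_k\circ\Pi_k,\qquad\varphi(x)=\tfrac12\|x\|^2+\min_{y\in\mathcal H}\Big(P_1(y)+\tfrac{\Lambda-1}2\|x-y\|^2\Big). \tag{11}
$$
Since $\ell_k+100+G_{k+1}\le G_k$, each $P_k$ is convex and $G_k$-Lipschitz. The minimum in (11) is therefore attained within distance $G_1/(\Lambda-1)\le1/2$ of $x$. The function $\varphi$ is $1$-strongly convex and has a $\Lambda$-Lipschitz gradient.

Set $x^*=\sum_k\bar x_k$, so that $\|x^*\|\le100\sqrt n\le M$. On $\overline B_{3/2}(x^*)$, Proposition 11(ii) gives $W_k=0$ and $A_k\ge\ell_k/2-700>0$. Hence $P_1=\sum_kA_k$ on this ball. It follows that $\varphi-\|\cdot\|^2/2$ is affine on $\overline B_1(x^*)$ and that
$$
-\nabla\varphi(x^*)=\sum_k\ell_ku_k\in\partial\psi(x^*).
$$
Thus (11) is an instance of Problem 1 with solution $x^*$.

*Consistency of the answers.* Let $(z,\gamma)$ be a query of stage $k$. We must check that its answer does not depend on later choices.

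The value and the proximity operator of $\psi$ decompose along the subspaces. The parts with $j<k$ are known, and the part $j=k$ is supplied by Proposition 11. The parts with $j>k$ vanish because $\Pi_jz=0$, which minimizes $\psi_j$.

For $\varphi$, let $\|x-z\|\le1/2$ and set $d=\|\Pi_kx-p_k\|$. By Proposition 11(iii) and $\ell_k\ge10^4$,
$$
A_k(x)\le\ell_k\Big(\frac{d+1/2}9+\frac12-2\Big)+100d\le\ell_k\Big(\frac d8-\frac{13}9\Big).
$$
For $j>k$ we have $\|\Pi_jx-p_j\|\le101$, so $\max\{W_j(x),A_j(x)\}\le101G_j$. Since $0\le P_j\le\max\{W_j,A_j\}+P_{j+1}$, we obtain $P_{k+1}(x)\le202G_{k+1}\le\ell_k/40$. Consequently,
$$
A_k(x)+P_{k+1}(x)\le\ell_k(d-7)/8\le W_k(x).
$$
Hence $P_k=W_k$ on $\overline B_{1/2}(z)$. On this ball, $P_1$ is thus determined by data available at the start of stage $k$. Since the minimizer in (11) for $x=z$ lies in this ball, the same is true of $\varphi(z)$ and $\nabla\varphi(z)$.

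*Conclusion.* The output $\hat x$ is a query point of stage $n$. If $\|\hat x-x^*\|\le1$, Proposition 11(ii) shows that $y=p_n-\Pi_n\hat x$ satisfies $\|y\|\le6$ and $\langle u_n\mid y\rangle\ge3$. This contradicts Proposition 11(iii). Therefore $N_{\rm prox}(M,1)\ge n\tau\ge cM^2\ln\ln\Lambda$. ∎

**Remark 3.**

(i) A method making a bounded number of oracle calls per iteration needs at least a multiple of $M^2\ln\ln\Lambda$ iterations on this class. This covers FBS with constant or linesearch-free adaptive step-sizes and its inertial variants. The obstruction is not ignorance of the constants, which the method knows.

(ii) The lower bounds concern deterministic methods in high dimension. In the splitting model, we have matching bounds for the family in Theorem 12. For general $(\mu,L)$, our bounds differ by the iterated logarithm stated at the beginning of this section.

## 6 Application to ergodic variational mean field games

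Consider the first order game with logarithmic coupling in [3, Section 5.1], discretized on an $N\times N$ grid. In its locally strongly convex dual formulation, $\psi$ is the support function of the primal feasible set composed with $-\operatorname{Id}$, and
$$
\varphi(\theta,v)=\sum_{i,j=0}^{N-1}e^{\theta_{i,j}+\|v_{i,j}\|^2/2+c_{i,j}},\qquad\theta_{i,j}\in\mathbb R,\quad v_{i,j}\in\mathbb R^4,\quad|c_{i,j}|\le2.
$$
The solution is $v=0$ and $\theta_{i,j}=t^*$, where $t^*=-\ln\big(N^{-2}\sum_{i,j}e^{c_{i,j}}\big)\in[-2,2]$. Each proximal step is a projection onto the feasible set.

**Proposition 13.** *For every $N$, condition (1) holds with*
$$
\mu(r)=\frac{e^{-4-r}}{2+r^2},\qquad L(r)=(2+r^2)\,e^{(9+r^2)/2}.
$$
*For these functions, $M\ge10^3$, and $\varepsilon\in\left]0,1\right]$, the complexity $N_\nabla(M,\varepsilon)$ is of order $M^2/\ln M+\ln(1/\varepsilon)$.*

*Proof.* The Hessian of $\varphi$ is block diagonal. Omitting indices, each block equals $e^{\theta+\|v\|^2/2+c}$ times the matrix
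$$
(1,v)\otimes(1,v)+\operatorname{diag}(0,1,1,1,1).
$$
This matrix has three eigenvalues equal to $1$, and two with product $1$ and sum $2+\|v\|^2$. On the ball of radius $r$ around the solution, $-r\le\theta-t^*+\|v\|^2/2\le(1+r^2)/2$. Since $|t^*+c|\le4$, (1) follows.

The function $\bar\mu(r)$ is at most $1$ and is of order $1/(1+r)$. Let $r\ge2$. The choice $\delta^2=\ln r$ in (2) gives $\kappa(r)\le Cr^2/\ln r$. Conversely, for every $\delta$, either $\delta^2\le4\ln r$ or $L(\delta)\ge r^2$, and the first term of (2) is at least $e^{r^2/4}$. Thus $\kappa(r)$ is of order $r^2/\ln r$ for $r\ge2$. It is of order $1$ for $r\le2$, and Theorem 9 concludes the proof. ∎

The factor $e^{r^2/2}$ in $L$ is needed at large distances, as the points with $\theta=t^*$ and a single block $\|v_{i,j}\|=r$ show. The smaller expression displayed in [3] is valid for the radii $r\le1$ used in its experiments.

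The constant step-size guarantee is therefore governed by a ratio $L(M)/\mu(M)\ge e^{M^2/2}$. The restarted method of Theorem 9 uses $O(M^2/\ln M+\ln(1/\varepsilon))$ gradients, each with $O(\ln M)$ projections, and the grid enters only through the initial distance $M$. This gradient count is optimal for the class defined by $\mu$ and $L$. Improving on it for this particular game requires further structure of $\varphi$ or $\psi$.
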